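# Constant integrality gaps for prescriptive contagion analytics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescriptive contagion analytics allocates shared resources over $S$ epochs to $n$ population segments, each driven by a non-linear differential equation. Existing arguments bound the gap of its set partitioning relaxation by $O(\min\{n,S\}^{1/2})$. This paper proves that, for smooth dynamics on a fixed horizon, the gap is bounded by a constant. The constant does not depend on $n$, $S$, the budgets or the state dimension, and no convexity or non-degeneracy is assumed. The result holds for one resource with arbitrary allocation menus, and for any number of resources with a fixed finite menu. The proof rounds any fractional solution by balancing the segments' Hamiltonians. In fixed state dimension, this gives a polynomial-time algorithm with constant additive error, whereas a smaller constant is NP-hard to attain. The rounding guarantee extends to uncertain parameters and to mean-field mixing between segments. For arbitrary menus we identify a threshold: the worst-case gap is at most polylogarithmic with two resources, and polynomial with three or more.

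## 1. Introduction

Contagion models guide decisions about where to send vaccines, emergency vehicles and advertising. Jacquillat, Li, Ramé and Wang (2023) cast these decisions as one problem. A planner divides $m$ resources among $n$ segments over $S$ epochs, and each segment follows its own ordinary differential equation (ODE). Their branch-and-price algorithm rests on a set partitioning relaxation, in which a segment may mix complete allocation plans. On their 51-region vaccine allocation instances, the reported root gaps stay below 1.6%. Their theory, however, guarantees only that the tree search reaches an optimum after finitely many steps.

This leaves two questions. Is the relaxation tight for a structural reason? Can the non-convex problem be solved almost exactly in polynomial time? There are three obstacles.

1. *Many coupling constraints.* A basic solution can leave $mS$ segments fractional. With frequent decisions, this may be all of them.
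2. *Hard budgets.* Sampling a plan in each fractional segment misses the budget by order $\min\{n,S\}^{1/2}$. On some instances, every selection of plans does so in a typical epoch.
3. *Degeneracy.* Constant gaps are known for weakly coupled dynamic programs under non-degeneracy conditions. Heterogeneous segments with irregular budgets need not satisfy them.

### Contributions and outline

We show that the whole integrality gap is comparable to the cost sensitivity of a *single* segment. Under the assumptions of Section 3, the following bounds hold uniformly in $S$, the epoch lengths, the budgets and the state dimension.

| Resources and allocation menus | Upper bound | Worst-case lower bound |
|---|---|---|
| $m=1$, arbitrary menus | $O(1)$ | $\Omega(1)$ |
| Any $m$, fixed finite menu | $O(1)$ | $\Omega(1)$ |
| $m=2$, arbitrary menus | $O(\log^2 n)$ | $\Omega(1)$ |
| $m\ge3$, arbitrary menus | $O(n^{1/2-1/m})$ | $\Omega(n^{1/2-2/(m+2)})$ |

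When costs are of order $n$, the first two rows give a relative gap of $O(1/n)$. The upper bounds come from a rounding algorithm with three components (Section 4).

1. *A low-norm representation of Hamiltonians.* A plan may oscillate arbitrarily, but its minimized Hamiltonian is Lipschitz in time and concave in the resource prices. We encode this function by a short vector.
2. *Balanced sampling.* We select one plan per segment so as to preserve the total Hamiltonian at each time and price. We make no attempt to preserve resource usage.
3. *Repair.* We prove that, once Hamiltonians are balanced, budget violations are cheap to remove in expectation, however large they are.

Section 5 derives the polynomial-time algorithm, extends the rounding theorem to interacting segments, and proves the lower bounds. All proofs are in the appendices.

## 2. Literature review

**Prescriptive contagion analytics.** Spatial epidemic allocation has been addressed by approximate dynamic programming (Long et al. 2018) and coordinate descent (Bertsimas et al. 2022). Jacquillat et al. (2023) supply the formulation studied here and the idea of pricing over clustered states. They list mixing, uncertainty and non-discrete decisions as future work. Sum-up rounding (Sager et al. 2012) concerns a different relaxation, which averages vector fields and generally remains non-convex. The set partitioning relaxation averages whole trajectories.

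**Separable non-convex optimization.** The Shapley–Folkman lemma (Starr 1969) bounds duality gaps by the number of coupling constraints (Aubin and Ekeland 1976). In scheduling, this bound grows with the number of periods (Bertsekas et al. 1983). Constructive and refined versions are due to Udell and Boyd (2016), Kerdreux et al. (2017), and Dubois-Taine and d'Aspremont (2024). Dey and Xu (2026) obtain vanishing gaps for locally smooth sets with a fixed number of constraints. The closest dimension-free result is that of Bonnans et al. (2023), who prove a relative gap of $O(1/n)$ when agents are coupled by a smooth cost; see also Yu et al. (2026). Smoothing a hard budget brings this rate back to $O(n^{-1/2})$.

**Weakly coupled dynamic programs.** In finite-horizon stochastic models, the general additive bound is $O(\sqrt n)$ (Brown and Smith 2020). It improves to $O(1)$ under non-degeneracy (Zhang and Frazier 2021, Brown and Zhang 2023), with constants that depend on the horizon. Without that condition, the linear relaxation can be off by order $\sqrt n$ (Yan et al. 2024). Our segments are deterministic, and we need no such condition.

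**Discrepancy.** We use the Gram–Schmidt walk of Bansal et al. (2018), an algorithmic form of Banaszczyk's (1998) theorem. Its use with factorization norms follows Matoušek et al. (2020). Proposition 3 combines the walk with the bitwise rounding of Lovász et al. (1986), and is close to results of Bansal et al. (2018) and Bansal (2019). Absorbing fluctuations in a negative quadratic term is a device from learning theory (Liang et al. 2015). The new steps are the choice of Hamiltonians as the object to balance and the proof that this suffices.

## 3. The integrality gap: definition and assumptions

### 3.1. Model formulation

Scale the horizon to $[0,1]$. Epoch $s$ is the interval $[\tau_s,\tau_{s+1}]$, of length $\Delta_s$, where $0=\tau_1<\dots<\tau_{S+1}=1$. Segment $i$ has a *menu* $\mathcal F_i\subseteq[0,1]^m$ of allocation rates, which may be infinite. A *plan* $x\in\mathcal F_i^S$ is identified with a step function of time. It determines a state and a cost:

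$$\dot M=f_i(t,M,x(t)),\quad M(0)=M_i^0,\qquad C_i(x)=\int_0^1 g_i(t,M,x(t))\,dt+h_i(M(1)).$$

Given polyhedra $\mathcal B_s\subseteq\mathbb R^m$, the problem is

$$\mathrm{OPT}=\inf\Big\{\sum_{i=1}^n C_i(x_i):\ x_i\in\mathcal F_i^S,\ \ \sum_{i=1}^n x_{is}\in\mathcal B_s\ \text{ for all }s\Big\}.$$

A *fractional solution* is a finite family of columns $k$, each with a segment $i(k)$, a plan $p_k$ for that segment, and a weight $z_k\ge0$. The weights of each segment sum to one, and $\sum_kz_kp_{ks}\in\mathcal B_s$ for all $s$. Its value is $V(z)=\sum_kz_kC_{i(k)}(p_k)$.

The set partitioning relaxation has value $\mathrm{LP}=\inf_zV(z)$, and its *gap* is $\mathrm{OPT}-\mathrm{LP}$. For finite menus, this is also the Lagrangian duality gap.

### 3.2. Assumptions, and applications

States carry the Euclidean norm, matrices the operator norm, and allocations the $\ell_\infty$ norm. The data are measurable in $t$, and costs are finite.

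**Assumption 1 (smoothness).** There is a constant $K$ such that, for every $i$:

- (a) $f_i$, $\partial_Mf_i$, $\nabla_Mg_i$ and $\nabla h_i$ are bounded by $K$;
- (b) these functions and $g_i$ are $K$-Lipschitz in the state and the allocation;
- (c) $f_i(t,M,a)-f_i(t,M,a')$ and $g_i(t,M,a)-g_i(t,M,a')$ are $K$-Lipschitz in $t$.

**Assumption 2 (recourse).** There is $\kappa\ge1$ such that, for every $s$ and all $a_i\in\mathcal F_i$, there are $a_i'\in\mathcal F_i$ with $\sum_ia_i'\in\mathcal B_s$ and

$$\sum_i\|a_i-a_i'\|_\infty\le\kappa\Big(1+\operatorname{dist}_{\ell_1}\Big(\sum_ia_i,\mathcal B_s\Big)\Big).$$

Assumption 1 covers polynomial compartmental models with bounded trajectories and Lipschitz coefficients, after a smooth cutoff outside the reachable states. Vaccine allocation under SIR or SEIR dynamics is an example with $m=1$.

Assumption 2 covers arbitrary *budgets* $\mathcal B_s=\{b:b\le\beta_s\}$ with $\beta_s\ge0$, by cancelling allocations one at a time. We may take $\kappa=m$ if menus are closed under setting a coordinate to zero. We may take $\kappa=\max\{m,1/c\}$ if menus contain $0$ and their positive entries are at least $c$.

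We do not treat facility-location variables, time-varying menus or hard state constraints. Refining the epochs leaves $K$ unchanged, whereas lengthening the physical horizon increases it.

Let $x^{s\to a}$ be plan $x$ with its allocation in epoch $s$ replaced by $a$. Define the marginal cost

$$\delta_{is}(x;a,a')=\big[C_i(x^{s\to a})-C_i(x^{s\to a'})\big]/\Delta_s.$$

**Proposition 1.** *Under Assumption 1, there is $L>0$, depending only on $K$, such that:*

- (R1) $|\delta_{is}(x;a,a')|\le L\|a-a'\|_\infty$;
- (R2) $|\delta_{is}(x;a,a')-\delta_{is}(x';a,a')|\le L\Delta_{s'}$ *if $x$ and $x'$ differ only in epoch $s'$;*
- (R3) $|\delta_{is}(x;a,a')-\delta_{is'}(x;a,a')|\le L(\tau_{s'+1}-\tau_s)$ *if $s<s'$.*

Section 4 uses the dynamics only through (R1)–(R3).

## 4. The method: rounding by balanced Hamiltonians

Define $\Gamma$ by any line that applies:

$$\Gamma=\begin{cases}1&\text{if }m=1,\\ 1&\text{if }|\bigcup_i\mathcal F_i|\le D,\\ \log^2(2n)&\text{if }m=2,\\ n^{1/2-1/m}&\text{if }m\ge3.\end{cases}$$

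In this section, constants in $O(\cdot)$ and $\lesssim$ depend only on $m$, and also on $D$ when the second line is used.

Fix a fractional solution $z$, which need not be optimal. In Sections 4.1–4.3, we divide costs by $3\kappa L$, so that $L=1/(3\kappa)$.

### 4.1. A low-norm representation of Hamiltonians

Let $\mathcal A_i\subseteq\mathcal F_i$ be the finite set of allocations used by the columns of segment $i$, and fix $a_i^0\in\mathcal A_i$. For a column $k$ of segment $i$ and a price $\lambda\in[-1,1]^m$, define

$$H_{ks}(a)=\delta_{is}(p_k;a,a_i^0),\qquad \Phi_k(s,\lambda)=\min_{a\in\mathcal A_i}\{H_{ks}(a)+\lambda\cdot a\}.$$

The function $\Phi_k$ is a discrete version of Pontryagin's minimized Hamiltonian along plan $p_k$.

**Proposition 2.** *There are $\gamma=O(\Gamma)$ and Euclidean vectors $v_k$ and $\varphi(s,\lambda)$ such that, for all $k,s,\lambda$,*

$$\|v_k\|\le1,\qquad\|\varphi(s,\lambda)\|\le\gamma,\qquad|\Phi_k(s,\lambda)-\langle v_k,\varphi(s,\lambda)\rangle|\le\gamma/\sqrt n.$$

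*For fixed $m$ (and $D$, if used), the vectors $v_k$ are computable in polynomial time.*

### 4.2. Balanced sampling

**Proposition 3.** *Consider items $k$ in $n$ groups, with weights $z_k\ge0$ summing to one in each group, and vectors $\|v_k\|\le1$. A randomized polynomial-time procedure selects one item per group with the following guarantees. If $Z$ is the indicator vector of the selection and $y=Z-z$, then $\mathbb Ey=0$ and, for all $\varphi$ and $\theta$,*

$$\mathbb E\Big\langle\varphi,\sum_ky_kv_k\Big\rangle^2\le68\|\varphi\|^2,\qquad \mathbb E(\theta\cdot y)^2\le1600\sum_kz_k\theta_k^2,\tag{1}$$

$$\mathbb E\,e^{\theta\cdot y}\le\exp\Big(800\sum_kz_k\theta_k^2\Big)\quad\text{if }\|\theta\|_\infty\le\tfrac1{800}.\tag{2}$$

We apply this procedure to the columns, with the vectors of Proposition 2. Let $k(i)$ be the column selected in segment $i$. The resource imbalance $Y_s=\sum_ky_kp_{ks}$ may still be of order $\sqrt n$.

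### 4.3. Repairing the budgets

Fix an epoch $s$. A *repair* $u$ gives each column a probability distribution $u_k$ on $\mathcal A_{i(k)}$. Its probability of deviation, marginal cost and change in usage are

$$\alpha_k=1-u_k(p_{ks}),\qquad c_k=\mathbb E_{a\sim u_k}H_{ks}(a)-H_{ks}(p_{ks}),\qquad d_k=\mathbb E_{a\sim u_k}a-p_{ks}.$$

For weights $w\ge0$ and an imbalance $e\in\mathbb R^m$, set

$$R_s(w,e,u)=\sum_kw_k(c_k+\alpha_k^2)+\Big\|e+\sum_kw_kd_k\Big\|_1.$$

This function is jointly convex in $(e,u)$. The quadratic term pays for interactions between repairs in different epochs.

**Proposition 4.** *For every epoch $s$, we have $\mathbb E\min_uR_s(Z,Y_s,u)\le O(\Gamma)$.*

This is the main step. Resource usage is a price derivative of the Hamiltonian, up to the regret of keeping the current allocation. When Hamiltonians are balanced, a large imbalance in some direction therefore requires large regret at prices in that direction. Large regret means that many segments are willing to change their allocations, and they can share the repair.

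### 4.4. Summary of the rounding algorithm

**Algorithm 1.**

1. Compute the vectors $v_k$ of Proposition 2.
2. Select columns $k(i)$ by Proposition 3.
3. For each epoch $s$, minimize $R_s(Z,Y_s,u)$ to within additive error one.
4. Independently across epochs, draw allocations $X_{is}$ by Proposition 3. The items of group $i$ are the allocations $a\in\mathcal A_i$, with weights $u_{k(i)}(a)$ and vectors $a/\sqrt m$.
5. In each epoch, use Assumption 2 to turn $(X_{is})_i$ into feasible allocations $(x_{is})_i$.

Let $W_s=\sum_i\|x_{is}-p_{k(i),s}\|_\infty$ be the total adjustment in epoch $s$. We state the guarantee in the original cost units.

**Theorem 1.** *Assume (R1)–(R3) and Assumption 2. For every fractional solution $z$, Algorithm 1 returns a feasible allocation with*

$$\mathbb E\Big[\sum_iC_i(x_i)+\frac Ln\sum_s\Delta_sW_s^2\Big]\le V(z)+O(\kappa L\Gamma).$$

*In particular, $\mathrm{OPT}-\mathrm{LP}=O(\kappa L\Gamma)$. With one budgeted resource and $0\in\mathcal F_i$ for all $i$, the gap is at most a universal constant times $L$.*

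Conditions (R1)–(R3) are preserved by taking expectations. Theorem 1 thus also holds when plans are fixed in advance and minimize expected cost, under any distribution of models that satisfy Assumption 1 with a common $K$.

## 5. Consequences and limits

From here on, implied constants may also depend on $K$.

### 5.1. A polynomial-time algorithm without branching

We count evaluating a segment's flow or cost over one epoch as a unit operation. We also assume that the recourse step is computable in polynomial time, as in the budget examples.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that menus are finite and that $m$, $K$ and the state dimension are fixed (and $D$, if used). A randomized polynomial-time algorithm returns a feasible allocation of expected cost at most $\mathrm{OPT}+O(\kappa\Gamma)$.*

### 5.2. Inter-population mixing

Now let the segments interact through a field of arbitrary dimension:

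$$\dot M_i=f_i(t,M_i,N,x_i(t)),\qquad N(t)=\frac1n\sum_jA_jM_j(t),\qquad\|A_j\|\le1.$$

This covers forces of infection $\frac1n\sum_jw_{ij}I_j$ in which $w_{ij}$ is an inner product of vectors of norm at most one. Exponential and Gaussian kernels of Euclidean distance are examples. The cost is $\sum_ih_i(M_i(1))$; bounded running costs can be stored in an extra state coordinate.

A fractional solution splits each segment into subpopulations that follow different plans:

$$\dot M_k=f_{i(k)}(t,M_k,\bar N,p_k(t)),\qquad M_k(0)=M^0_{i(k)},\qquad\bar N=\frac1n\sum_kz_kA_{i(k)}M_k.$$

Its value is $V_{\mathrm{MF}}(z)=\sum_kz_kh_{i(k)}(M_k(1))$. Integral $z$ recovers the original system, so minimizing $V_{\mathrm{MF}}$ is a relaxation.

**Theorem 2.** *Suppose that Assumption 1 holds with $(M,N)$ in place of $M$, and that Assumption 2 holds. For every fractional solution $z$, some feasible allocation has cost at most $V_{\mathrm{MF}}(z)+O(\kappa\Gamma)$ in the interacting system.*

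This relaxation is not convex, and we do not claim that it can be solved efficiently.

### 5.3. Lower bounds

**Theorem 3.** *The following hold for instances with budget constraints, equal epochs, one-dimensional states, and $K$ and $\kappa$ bounded in terms of $m$.*

1. *For $m=1$ and $S=2$, the gap can be at least $1$ with menus in $\{0,1\}$. With two-point menus, finding a solution of cost less than $\mathrm{OPT}+1$ is NP-hard.*
2. *For every $m\ge3$ and every $n$, some instance has gap $\Omega(n^{1/2-2/(m+2)})$.*
3. *Without Assumption 1(c), the gap can be $\Omega(\sqrt n)$ with $m=1$, $S=O(n)$ and a fixed three-point menu.*

Part 2 shows that the restriction on menus cannot be dropped for $m\ge3$. Part 3 shows that no argument ignoring regularity in time can improve the square-root bound.

## 6. Conclusion

For one resource, or for any fixed finite menu, the set partitioning relaxation of a smooth contagion problem has a bounded integrality gap. The number of coupling constraints, which drives Shapley–Folkman estimates, plays no role. A relative error of $O(1/n)$ is attainable without branching.

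The constants are not optimized. The sensitivity $L$ can grow exponentially with the physical horizon, and our dependence on $D$ is super-exponential. Three questions remain: whether the logarithms are needed for $m=2$, what the exact exponent is for $m\ge3$, and whether constant gaps persist under non-smooth objectives such as peak prevalence.

## Appendix A. Technical details on the rounding algorithm

### A.1. Proof of Proposition 1

Drop the index $i$; constants depend only on $K$. For $\theta\in[0,1]$, follow plan $x$ outside epoch $s$. In epoch $s$, use the convex combination of the data $(f,g)$ at $a$ and $a'$, with weights $\theta$ and $1-\theta$. Let $M^\theta$ be the state and $P^\theta$ the adjoint:

$$-\dot P=(\partial_Mf)^\top P+\nabla_Mg,\qquad P(1)=\nabla h(M(1)).$$

The derivative of the cost in $\theta$ is $\int_{\tau_s}^{\tau_{s+1}}\psi(t,M^\theta,P^\theta)\,dt$, where

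$$\psi(t,M,P)=g(t,M,a)-g(t,M,a')+P\cdot\big(f(t,M,a)-f(t,M,a')\big).$$

Hence $\delta_s(x;a,a')$ is the average of $\psi(t,M^\theta(t),P^\theta(t))$ over $\theta\in[0,1]$ and $t\in[\tau_s,\tau_{s+1}]$.

By Gronwall's inequality, adjoints are bounded, and states and adjoints are Lipschitz in time. Thus $|\psi|\lesssim\|a-a'\|_\infty$, which gives (R1). Moreover, $\psi$ is Lipschitz in $(t,M,P)$ for bounded $P$.

Changing the control on an interval of length $\Delta$ changes the state and the adjoint by $O(\Delta)$ uniformly, again by Gronwall's inequality. This gives (R2). It also gives

$$\delta_s(x;a,a')=\psi(\tau_s,M(\tau_s),P(\tau_s))+O(\Delta_s),$$

where $(M,P)$ belongs to $x$ itself. The first term is Lipschitz in $\tau_s$, and (R3) follows. ∎

### A.2. Proof of Proposition 2

For a function $F_k(s,\lambda)$, let $\|F\|_*$ be the infimum of $\max_k\|v_k\|\cdot\sup_{s,\lambda}\|\varphi(s,\lambda)\|$ over factorizations $F_k(s,\lambda)=\langle v_k,\varphi(s,\lambda)\rangle$. We use three standard facts.

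- (F1) The norm is subadditive, by concatenation. It is submultiplicative under pointwise products, by tensoring. A function of $k$ alone, or of $(s,\lambda)$ alone, has norm at most its supremum norm.
- (F2) If the epochs are split into $q$ cells and $F$ has norm at most $c$ on each, then $\|F\|_*\le c\sqrt q$. Indeed, use one coordinate block per cell.
- (F3) If $r_k$ takes at most $2^q$ values, then $\mathbf 1[r_k>\mu(\lambda)]$ has norm at most $q+1$. Indeed, order the values as leaves of a binary tree. Each leaf lies in $q+1$ subtrees, and each upper interval is a disjoint union of at most $q+1$ subtrees.

It suffices to approximate $\Phi$ within $O(\Gamma/\sqrt n)$ by a function of norm $O(\Gamma)$. The factorizations below are explicit and have dimension polynomial in $n$.

**Time cells.** For $j\ge0$, group together the epochs contained in the same dyadic interval of length $2^{-j}$. Each remaining epoch forms its own cell. This partition $\Pi_j$ has at most $2^{j+1}$ cells, since each remaining epoch has a multiple of $2^{-j}$ in its interior. The partitions are nested and $\Pi_0$ is trivial. By (R3), $H_{ks}(a)$ and $\Phi_k(s,\lambda)$ vary by at most $2^{-j}$ within a cell of $\Pi_j$.

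**Case 1: at most $D$ allocations.** Let $\mathcal A=\bigcup_i\mathcal A_i$, and set $H_{ks}(a)=m+2$ for $a\notin\mathcal A_{i(k)}$. Since $|H_{ks}|\le1$ on $\mathcal A_{i(k)}$, minimizing over $\mathcal A$ leaves $\Phi$ unchanged.

Let $h^j_a$ be the minimum of $H_{ks'}(a)$ over $s'$ in the $\Pi_j$-cell of $s$, rounded down to a multiple of $2^{-j}$. Let $\mu^j_a$ be $\lambda\cdot a$, rounded down in the same way. Put $F^j=\min_a(h^j_a+\mu^j_a)$. Then $|\Phi-F^j|\le3\cdot2^{-j}$. Also $\|F^0\|_*=O(1)$ by (F1), because $h^0$ depends only on $k$ and takes $O(1)$ values.

Fix a cell of $\Pi_{j+1}$ and put $\epsilon=2^{-j-1}$. The increment $h_a^{j+1}-h_a^j$ lies in $\{0,\epsilon,\dots,4\epsilon\}$ and depends only on $k$. The increment $\mu_a^{j+1}-\mu_a^j$ lies in $\{0,\epsilon\}$ and depends only on $\lambda$. We can therefore pass from $F^j$ to $F^{j+1}$ in at most $5D$ steps. Each step raises one coordinate $a$ by $\epsilon$ times an indicator that depends on $k$ alone or on $\lambda$ alone.

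If $h$ and $\mu$ are the current vectors, such a step raises the minimum by that indicator times

$$\epsilon\prod_{a'\ne a}\mathbf 1[h_{a'}-h_a>\mu_a-\mu_{a'}].$$

Each difference $h_{a'}-h_a$ takes $O(2^j)$ values. By (F1)–(F3),

$$\|F^{j+1}-F^j\|_*\lesssim2^{j/2}\,2^{-j}\,(j+1)^{D-1}.$$

This is summable. Take $F^J$ with $J=\lceil\log_2\sqrt n\,\rceil$.

**Case 2: arbitrary menus.** Choose a representative epoch in each cell of $\Pi_j$. Let $\Phi^j$ be $\Phi$ with $s$ replaced by its representative, and let $\Phi^{-1}=0$. Let $I_l$ be multilinear interpolation in $\lambda$ on the grid $2^{-l}\mathbb Z^m\cap[-1,1]^m$, with $I_{-1}=0$. Define

$$F^{jl}=(I_l-I_{l-1})(\Phi^j-\Phi^{j-1}).$$

The function $\Phi$ is bounded by $m+1$ and is $1$-Lipschitz in each price. Hence $\sum_{j,l=0}^JF^{jl}=I_J\Phi^J$ is within $O(2^{-J})$ of $\Phi$, and

$$|F^{jl}|\lesssim2^{-\max\{j,l\}}.\tag{3}$$

We claim that, for all $k$ and $s$,

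$$\sum_{\lambda\text{ in the level-}l\text{ grid}}|F^{jl}_k(s,\lambda)|\lesssim2^{l(m-2)}.\tag{4}$$

This is immediate for $l=0$. For $l\ge1$, let $T_r$ replace the value at each node with odd $r$-th index by the average of its two neighbors in direction $r$. On the grid, $I_{l-1}=T_1\cdots T_m$, and each $T_r$ has $\ell_1$ operator norm at most $2$.

Let $\phi$ be concave and $1$-Lipschitz in each coordinate. Its second differences along a grid line have one sign and telescope to $O(2^{-l})$. There are $O(2^{l(m-1)})$ lines, so $\|\phi-T_r\phi\|_1\lesssim2^{l(m-2)}$. Now apply

$$\mathrm{id}-T_1\cdots T_m=\sum_rT_1\cdots T_{r-1}(\mathrm{id}-T_r)$$

to the concave functions $\Phi^j$ and $\Phi^{j-1}$. This proves (4).

Every value $F_k^{jl}(s,\lambda)$ is a convex combination of level-$l$ grid values, with weights independent of $k$. So $\|F^{jl}\|_*$ is at most the largest Euclidean norm, over $k$, of the list of values at all pairs of a $\Pi_j$-cell and a grid node. Using (3) with (4), and then (3) alone, gives

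$$\|F^{jl}\|_*^2\lesssim2^{-(l-j)_+}\,2^{l(m-2)},\qquad\|F^{jl}\|_*^2\lesssim2^{lm-j}.$$

For $m=1$, these bounds give $\|F^{jl}\|_*^2\lesssim(2^{-l})^{2/3}(2^{l-j})^{1/3}=2^{-(j+l)/3}$. The norms are summable, and we take $J=\lceil\log_2\sqrt n\,\rceil$.

For $m\ge2$, the first bound gives

$$\sum_{j,l=0}^J\|F^{jl}\|_*\lesssim\sum_{l=0}^J(J-l+1)\,2^{l(m-2)/2}.$$

With $J=\lceil\log_2n^{1/m}\rceil$, this is $O(\Gamma)$. The approximation error is $O(n^{-1/m})=O(\Gamma/\sqrt n)$. ∎

### A.3. Proof of Proposition 3

We use the following theorem.

*Gram–Schmidt walk (Bansal et al. 2018, Theorem 1.3 of the arXiv version).* Given vectors $w_\pi$ of norm at most one, a randomized polynomial-time algorithm outputs signs $\sigma_\pi$ with $\mathbb E\exp\langle\vartheta,\sum_\pi\sigma_\pi w_\pi\rangle\le\exp(20\|\vartheta\|^2)$ for all $\vartheta$.

In particular, the signed sum has mean zero and covariance at most $40I$.

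Let $B=\lceil\log_2n\rceil$. Draw $2^B$ independent items from each group, and let $z^B$ be the empirical frequencies. For $b=B,\dots,1$, proceed as follows.

The integers $2^bz^b_k$ sum to $2^b$ in each group, so the odd ones can be paired within groups. Give the pair $\pi=(k,k')$ the vector $w_\pi=(v_k-v_{k'},\mathbf e_\pi)/\sqrt5$, where the $\mathbf e_\pi$ are orthonormal. Run the walk, add $\sigma_\pi2^{-b}$ to $z^b_k$, and subtract it from $z^b_{k'}$. The result $z^{b-1}$ is non-negative, has the same group sums, and consists of multiples of $2^{-(b-1)}$. Finally, set $Z=z^0$.

The sequence is a martingale with mean $z$. Orthogonality of its increments gives the first bound in (1), with constant

$$n2^{-B}+\sum_{b\ge1}200\cdot4^{-b}<68.$$

Paired items satisfy $z_k^b\ge2^{-b}$. Therefore

$$\mathbb E\big[e^{\theta\cdot z^{b-1}}\mid z^b\big]\le\exp\Big(\theta\cdot z^b+100\cdot4^{-b}\sum_\pi(\theta_k-\theta_{k'})^2\Big)\le\exp\sum_kz^b_k\big(\theta_k+200\cdot2^{-b}\theta_k^2\big).$$

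For the initial sampling and $\|\theta\|_\infty\le1$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives

$$\mathbb E\,e^{\theta\cdot z^B}\le\exp\sum_kz_k\big(\theta_k+2^{-B}\theta_k^2\big).$$

Chaining these bounds iterates maps $t\mapsto t+ct^2$ whose coefficients $c$ sum to at most $200$. If $|\theta_k|\le1/800$, induction shows that every iterate lies in $[\theta_k,\theta_k+800\theta_k^2]$ and has absolute value at most $2|\theta_k|$. This proves (2). Expanding (2) at $\theta=0$ gives the second bound in (1). ∎

### A.4. Proof of Proposition 4

Drop the index $s$. Define the regret of column $k$ at price $\lambda\in[-1,1]^m$, and its aggregate:

$$\rho_k(\lambda)=H_k(p_k)+\lambda\cdot p_k-\Phi_k(\lambda)\in[0,m+1],\qquad G(\lambda)=\Big(\sum_kz_k\rho_k(\lambda)^2\Big)^{1/2}.$$

Let $\lambda^0$ minimize $G$.

**Step 1: regret controls the imbalance.** By Proposition 2, inequality (1) and $\sum_kz_k=n$, the variable $\sum_ky_k\Phi_k(\lambda)$ has $L^2$ norm at most $(\sqrt{68}+40)\gamma\le49\gamma$. Likewise, $\sum_ky_k\rho_k(\lambda)$ has $L^2$ norm at most $40G(\lambda)$. By the definition of $\rho_k$,

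$$(\lambda-\lambda^0)\cdot Y=\sum_ky_k\big[\Phi_k(\lambda)-\Phi_k(\lambda^0)+\rho_k(\lambda)-\rho_k(\lambda^0)\big].$$

Writing $\Sigma=\mathbb E[YY^\top]$, we obtain

$$\|\Sigma^{1/2}(\lambda-\lambda^0)\|\le98\gamma+80G(\lambda)\quad\text{for all }\lambda.\tag{5}$$

**Step 2: regret pays for a deterministic repair.** Let $\Psi(e)=\min_u\{R(z,e,u)+\sum_kz_k\alpha_k^2\}$. By the minimax theorem,

$$\Psi(e)=\max_{\lambda\in[-1,1]^m}\Big\{\lambda\cdot e+\sum_kz_k\min_{u_k}\big(c_k+\lambda\cdot d_k+2\alpha_k^2\big)\Big\}.$$

Move probability $\alpha=\rho_k(\lambda)/(4(m+1))$ from $p_k$ to an allocation attaining $\Phi_k(\lambda)$. The inner objective is then $-\alpha\rho_k+2\alpha^2\le-\rho_k^2/(8(m+1))$. For $e=\Sigma^{1/2}\xi$, inequality (5) now gives

$$\begin{aligned}\Psi(e)&\le\lambda^0\cdot e+\max_{G\ge0}\Big\{\|\xi\|(98\gamma+80G)-\frac{G^2}{8(m+1)}\Big\}\\&\le\lambda^0\cdot e+O(\gamma\|\xi\|+\|\xi\|^2).\end{aligned}\tag{6}$$

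**Step 3: transfer to the selected columns.** For each $\xi\in\mathbb Z^m$, fix a repair $u^\xi$ attaining $\Psi(\Sigma^{1/2}\xi)$. These repairs are deterministic. Since $\|\cdot\|_1$ is a maximum over sign vectors,

$$R(Z,\Sigma^{1/2}\xi,u^\xi)\le\Psi(\Sigma^{1/2}\xi)+\Omega_\xi,\tag{7}$$

where, with all quantities evaluated at $u^\xi$,

$$\Omega_\xi=\max_{\lambda\in\{\pm1\}^m}\sum_ky_k(c_k+\alpha_k^2+\lambda\cdot d_k)-\sum_kz_k\alpha_k^2.$$

We have $|c_k+\alpha_k^2+\lambda\cdot d_k|\le(m+2)\alpha_k$. With $\eta=1/(800(m+2)^2)$, inequality (2) yields $\mathbb Ee^{\eta\Omega_\xi}\le2^m$. Put $\Omega^*=\sup_\xi(\Omega_\xi-\|\xi\|^2)$. Jensen's inequality gives

$$\mathbb E\,\Omega^*\le\eta^{-1}\log\Big(2^m\sum_{\xi\in\mathbb Z^m}e^{-\eta\|\xi\|^2}\Big)=O(1).$$

**Step 4: the realized imbalance.** Using the pseudoinverse of $\Sigma^{1/2}$, write $Y=\Sigma^{1/2}\zeta$ with $\mathbb E\|\zeta\|^2\le m$. The vector $\zeta$ is a convex combination of lattice points of norm at most $r=\|\zeta\|+\sqrt m$. Take the same combination of the repairs $u^\xi$. Joint convexity of $R$, together with (6) and (7), gives

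$$\min_uR(Z,Y,u)\le\lambda^0\cdot Y+O(\gamma r+r^2)+\Omega^*.$$

Take expectations, using $\mathbb EY=0$ and $\mathbb Er^2\le4m$. ∎

### A.5. Proof of Theorem 1

Work in the normalization $3\kappa L=1$, and condition on $Z$. Write $p_i=p_{k(i)}$. Let $\alpha_{is}$, $c_{is}$ and $d_{is}$ describe the repair of this column in epoch $s$.

Change $p_i$ into $X_i$ one epoch at a time. By (R2),

$$\begin{aligned}C_i(X_i)-C_i(p_i)\le{}&\sum_s\Delta_s\,\delta_{is}(p_i;X_{is},p_{is})\\&+L\sum_{s'<s}\Delta_s\Delta_{s'}\mathbf 1[X_{is}\ne p_{is}]\,\mathbf 1[X_{is'}\ne p_{is'}].\end{aligned}$$

The epochs are conditionally independent and $\sum_s\Delta_s=1$. Hence

$$\mathbb E[C_i(X_i)\mid Z]\le C_i(p_i)+\sum_s\Delta_s\Big(c_{is}+\frac L2\alpha_{is}^2\Big).$$

Let $U_s=\sum_i\|x_{is}-X_{is}\|_\infty\le n$. By (R1), Step 5 costs at most $L\sum_s\Delta_sU_s$. By (1), each coordinate of $\sum_iX_{is}$ has conditional variance at most $68m$. Since $\sum_kz_kp_{ks}\in\mathcal B_s$, Assumption 2 gives

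$$\mathbb E[U_s\mid Z]\le\kappa\Big(1+9m^{3/2}+\Big\|Y_s+\sum_id_{is}\Big\|_1\Big).$$

Let $N_s$ count the segments with $X_{is}\ne p_{is}$. Then $W_s\le N_s+U_s$, so $W_s^2/n\le2N_s^2/n+2U_s$. By (1),

$$\mathbb E[N_s^2\mid Z]\le\Big(\sum_i\alpha_{is}\Big)^2+1600\sum_i\alpha_{is}\le n\sum_i\alpha_{is}^2+1600n.$$

Combining these bounds, the conditional expectation of the quantity in the theorem is at most

$$\sum_iC_i(p_i)+\sum_s\Delta_s\Big[\sum_i\Big(c_{is}+\frac{5L}2\alpha_{is}^2\Big)+3\kappa L\Big\|Y_s+\sum_id_{is}\Big\|_1\Big]+O(1).$$

Since $5L/2\le1$ and $3\kappa L=1$, the bracket is at most $\min_uR_s(Z,Y_s,u)+1$. The first sum has expectation $V(z)$. Apply Proposition 4 and restore the cost units. ∎

## Appendix B. Technical details on the consequences

### B.1. Proof of Corollary 1

After each epoch, round the state to a grid of mesh $\epsilon$. By Gronwall's inequality, this changes the trajectory and the cost of any plan by $O(S\epsilon)$. Choose $\epsilon$ of order $1/(nS)$ so that the cost error is at most $1/n$.

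Since $f_i$ is bounded, each segment reaches $O((nS)^r)$ grid points in state dimension $r$. Its plans are the paths of a layered graph of polynomial size, with one arc per epoch, grid point and allocation.

Solve the linear program that sends one unit of flow through each graph, subject to the coupling constraints. Its value is at most $\mathrm{OPT}+1$. Path decomposition gives a fractional solution with polynomially many columns and $V(z)\le\mathrm{OPT}+2$. Apply Algorithm 1, whose third step is a convex quadratic program. ∎

### B.2. Proof of Theorem 2

We freeze the field and charge each segment for its effect on the others.

**A decoupled instance.** With derivatives evaluated along $(t,M_k,\bar N,p_k)$, solve the linear system

$$-\dot P_k=(\partial_Mf_{i(k)})^\top P_k+A_{i(k)}^\top Q,\qquad P_k(1)=\nabla h_{i(k)}(M_k(1)),$$

$$q_k=(\partial_Nf_{i(k)})^\top P_k,\qquad Q=\frac1n\sum_kz_kq_k.$$

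Gronwall's inequality, applied to $\max_k\|P_k\|$, shows that $P_k$, $q_k$ and $Q$ are $O(1)$.

Let $\tilde C_i$ be the cost of an isolated segment with dynamics $f_i(t,M,\bar N(t),a)$, running cost $Q(t)\cdot A_iM$ and terminal cost $h_i$. This instance satisfies Assumption 1 with a constant depending only on $K$, because $\bar N$ is $K$-Lipschitz and the running cost does not involve $a$. Along $p_k$, its state and adjoint are $M_k$ and $P_k$. The value of $z$ in this instance is $V_{\mathrm{MF}}(z)+n\int Q\cdot\bar N$.

Run Algorithm 1 on this instance, with a value of $L$ fixed below. Let $\tilde M_i$ and $\tilde P_i$ be the decoupled state and adjoint under the output plan $x_i$, and put $\tilde q_i=(\partial_Nf_i)^\top\tilde P_i$. View $W_s$ as a step function $W$, and write $\|\cdot\|_2$ for the $L^2[0,1]$ norm. Set

$$\xi=\sum_ky_kA_{i(k)}\big(M_k-M^0_{i(k)}\big),\qquad\zeta=\sum_ky_kq_k.$$

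Applying (1) to each coordinate gives $\mathbb E(\|\xi\|_2^2+\|\zeta\|_2^2)=O(n)$.

By Gronwall's inequality, $\sum_i(\|\tilde M_i-M_{k(i)}\|+\|\tilde P_i-P_{k(i)}\|)\lesssim\|W\|_2$ at all times. The $y_k$ sum to zero in each segment, so

$$\Big\|\sum_iA_i\tilde M_i-n\bar N\Big\|_2+\Big\|\sum_i\tilde q_i-nQ\Big\|_2\lesssim\Xi:=\|\xi\|_2+\|\zeta\|_2+\|W\|_2.\tag{8}$$

**The interacting system.** Let $\hat M_i$ and $N$ be the true states and field under $x$. Put $e_i=\hat M_i-\tilde M_i$ and $\nu=N-\bar N$. Then

$$\|e_i(t)\|\lesssim\int_0^t\|\nu\|,\qquad n\nu=\sum_iA_ie_i+\sum_iA_i\tilde M_i-n\bar N.\tag{9}$$

Gronwall's inequality and (8) give $\|\nu\|_2\lesssim\Xi/n$. By Taylor expansion,

$$h_i(\hat M_i(1))=h_i(\tilde M_i(1))+\tilde P_i(1)\cdot e_i(1)+O(\|e_i(1)\|^2),$$

$$\frac d{dt}(\tilde P_i\cdot e_i)=\tilde q_i\cdot\nu-Q\cdot A_ie_i+O(\|e_i\|^2+\|\nu\|^2).$$

Integrate, sum over $i$, and eliminate $\sum_iA_ie_i$ by (9). This gives

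$$\sum_ih_i(\hat M_i(1))=\sum_i\tilde C_i(x_i)-n\int Q\cdot\bar N+\int\Big(\sum_i\tilde q_i-nQ\Big)\cdot\nu+O(n\|\nu\|_2^2).$$

The last two terms are at most $K_1(\|\xi\|_2^2+\|\zeta\|_2^2+\|W\|_2^2)/n$, where $K_1$ depends only on $K$. Conditions (R1)–(R3) persist when $L$ is increased, so we may choose $L\ge K_1$, depending only on $K$. Theorem 1 then absorbs the term in $W$, and the expected true cost is at most $V_{\mathrm{MF}}(z)+O(\kappa\Gamma)$. ∎

### B.3. Proof of Theorem 3

**Part 1.** Given $a_i\in[1/2,1]$, take

$$\mathcal F_i=\{0,a_i\},\qquad\dot M=2x/a_i,\qquad M(0)=-1,\qquad g=0,\qquad h(M)=M^2.$$

Both epochs have budget $\frac12\sum_ia_i$. A segment costs $0$ if it is served exactly once, and $1$ otherwise. Thus $\mathrm{LP}=0$. Moreover, $\mathrm{OPT}=0$ if the $a_i$ split into two parts of equal sum, and $\mathrm{OPT}\ge1$ otherwise. One segment with $a_1=1$, padded with inert segments, has gap $1$.

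For hardness, take a Partition instance with $q$ numbers $w_i$ of total $w$. Append $q$ zeros and set $a_i=(1+w_i/w)/2$. An equal split of the $a_i$ must have $q$ items on each side, so it exists exactly when the original instance is solvable.

**Part 2.** Each segment first commits to a sign. The sign then decides which of two neighboring allocations it prefers in each later epoch.

*Menu and epochs.* Let $q=\lceil(128n)^{1/(m+2)}\rceil$ and $\omega=1/(4q)$. All segments have the menu $\{0\}\cup(\omega\mathbb Z\cap[\frac12,1))^m$. Split its non-zero points into $Q=(2q)^m/2$ pairs $\{c\pm\frac\omega2\mathbf e_1\}$.

Divide the horizon into three phases, each with $S'=q^2Q\ge128n$ epochs of length $\Delta=1/(3S')$. The epochs of phase 3 visit the pairs cyclically; let $c_s$ be the midpoint visited in epoch $s$. The budgets are $n\mathbf 1$ in phase 1, $0$ in phase 2, and $nc_s$ in phase 3. Below, $s$ ranges over phase 3.

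*Signs.* There are $\varepsilon_{is}\in\{\pm1\}$ such that

$$\sum_s\Big|\sum_i\sigma_i\varepsilon_{is}\Big|\ge\frac{S'\sqrt n}{16}\quad\text{for all }\sigma\in\{\pm1\}^n.\tag{10}$$

Indeed, draw them uniformly at random and fix $\sigma$. By the Paley–Zygmund inequality, each term is at least $\sqrt n/2$ with probability at least $3/16$. By Hoeffding's inequality, the probability that fewer than $S'/8$ terms are this large is at most $e^{-S'/128}\le e^{-n}$. A union bound over $\sigma$ proves (10).

*Dynamics and costs.* Set $\chi_i(t,0)=0$, and $\chi_i=0$ in phase 1. During epoch $s$, set

$$\chi_i\big(t,c_s\pm\tfrac\omega2\mathbf e_1\big)=\mp\varepsilon_{is}\,\omega^2/8.$$

For each allocation, interpolate linearly in time between the prescribed values, and stay constant after the last one. Consecutive visits to a pair are at least $1/(6q^2)$ apart, and $|\chi_i|\le\omega^2/8$. So $\chi_i$ is $1$-Lipschitz in time and in the allocation.

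Let $w$ be the tent function on $[0,\frac13]$ with integral $2$. Let $v$ be $0$ in phase 1, linear in phase 2, and $1$ in phase 3. With $U(a)=\frac12\|a\|_2^2-2\cdot\mathbf 1^\top a$, take

$$\dot M=w(t)\,\mathbf 1[a\ne0],\quad M(0)=-1,\qquad g_i=v(t)U(a)+M\chi_i(t,a),\qquad h=1-M^2.$$

The state stays in $[-1,1]$ and is constant after phase 1. After a cutoff in $M$, Assumptions 1 and 2 hold with constants depending only on $m$.

*Reduced costs.* Let $\bar\chi_{is}$ be the average of $\chi_i$ over epoch $s$, and let $\lambda_s=2\cdot\mathbf 1-c_s\ge\mathbf 1$. For a sign $\sigma$, put $p^\sigma_{is}=c_s+\frac\omega2\sigma\varepsilon_{is}\mathbf e_1$ and

$$\ell^\sigma_{is}(a)=\tfrac12\|a-c_s\|_2^2+\sigma\bar\chi_{is}(a)=U(a)+\sigma\bar\chi_{is}(a)+\lambda_s\cdot a+\tfrac12\|c_s\|_2^2.$$

Then, for every allocation $a$ in the menu,

$$\ell^\sigma_{is}(p^\sigma_{is})=0,\qquad\ell^\sigma_{is}(a)\ge\tfrac\omega4\,|\mathbf e_1\cdot(a-p^\sigma_{is})|.\tag{11}$$

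At the other point of the pair, both sides of the inequality equal $\omega^2/4$. At any point outside the pair, write $|\mathbf e_1\cdot(a-c_s)|=(r+\frac12)\omega$ with $r$ a non-negative integer. Either $r\ge1$, or another coordinate differs from $c_s$ by at least $\omega$. In both cases $\ell^\sigma_{is}(a)\ge(r+1)\omega^2/2$, while $|\mathbf e_1\cdot(a-p^\sigma_{is})|\le(r+1)\omega$.

*The relaxation.* Give segment $i$ two plans of weight $\frac12$. Plan $\sigma$ drives the state to $\sigma$ in phase 1, uses $0$ in phase 2, and uses $p^\sigma_{is}$ in phase 3. This fractional solution is feasible, with value

$$V=-n\Delta\sum_s\big(\tfrac12\|c_s\|_2^2+\lambda_s\cdot c_s\big).$$

*Integral solutions.* Take any feasible $x$, and let $\sigma_i\in\{\pm1\}$ be the sign of the final state $M_i$. Since $1-M_i^2\ge|M_i-\sigma_i|$, segment $i$ costs at least $\Delta\sum_s[U(x_{is})+\sigma_i\bar\chi_{is}(x_{is})]$. Therefore

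$$\sum_iC_i(x_i)-V\ge\Delta\sum_s\Big[\sum_i\ell^{\sigma_i}_{is}(x_{is})+\lambda_s\cdot\Big(nc_s-\sum_ix_{is}\Big)\Big].$$

The budget slacks are non-negative and $\lambda_s\ge\mathbf 1$. By (11) and the triangle inequality, the bracket is at least

$$\frac\omega4\Big|\mathbf e_1\cdot\Big(\sum_ip_{is}^{\sigma_i}-nc_s\Big)\Big|=\frac{\omega^2}8\Big|\sum_i\sigma_i\varepsilon_{is}\Big|.$$

By (10), the gap is at least $\omega^2\sqrt n/384=\Omega(n^{1/2-2/(m+2)})$.

**Part 3.** Repeat Part 2 with $m=q=1$ and $S'=128n$. The menu is $\{0,\frac12,\frac34\}$, and its only pair is visited in every epoch of phase 3. Thus $\chi_i$ is piecewise constant there, and only Assumption 1(c) fails. The same calculation, with $\omega=1/4$, gives a gap of at least $\sqrt n/6144$. ∎
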